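# Exponentially precise self-organized criticality due to individual threshold adaptation in sparse networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic excitatory/inhibitory (E/I) network of Girardi-Schappo *et al.*, without leak, on sparse expanding graphs with $N$ excitatory neurons, degree $K$ and synapses of order $1/K$. Random graphs with $K=\sqrt N$ are included. Each neuron fires according to its own adaptive threshold, the input is any positive constant, and no avalanche is seeded from outside. We assume that the thresholds start at random above the input and recover slowly, and that the rescaled adaptation step $\beta$ is bounded above and is at least a constant over $\log N$. We prove that, after a transient and for a stretched-exponential time, almost all avalanches are independent Poisson Galton–Watson trees, with a branching ratio $m$ given by a linear delay equation. For every excitatory coupling $\kappa>1$ and every dynamics of the inhibitory weights, $1-m=\exp[-(\Lambda(\kappa)+o(1))/\beta]$ as $\beta\to0$, with $\Lambda$ explicit. A step of order $1/\log N$ thus gives the exponents $3/2$ and $2$ over ranges that grow as powers of $N$. Moreover, $m\to1$ if and only if the excitatory spike trains become independent Poisson processes. In this regime, critical avalanches and asynchronous irregular firing are equivalent, and neither requires E/I cancellation.

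---

Spontaneous cortical activity has been described both as a sequence of critical avalanches [2] and as asynchronous irregular (AI) firing [3,4]. Girardi-Schappo, Brochini, Costa, Carvalho and Kinouchi [1] proposed that a single homeostatic state accounts for both. Their fully connected network is critical at one value of the coupling and at zero external field. They used inhibitory depression to adjust the first and threshold adaptation to adjust the second. They left open how these mechanisms perform at degree $K=O(\sqrt N)$.

Two questions lie behind this proposal. (i) Can a local rule produce criticality when neither the coupling nor the input has been tuned? (ii) Is AI firing then a consequence of criticality?

Dynamical synapses bring slowly driven networks near a critical point [5], generally with persistent oscillations around it [6,7]. Rate homeostasis gives a branching ratio $m=1-s$, where $s$ is the fraction of spontaneous spikes [8,9], but in those models the spontaneous rate is a parameter that must be made small. Models that also regulate the drive use several interacting rules and have been studied by simulation and mean-field approximation [1,10–12]. Rigorous theories of self-organized criticality, such as [13,14], impose the drive from outside.

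We show that on sparse networks the threshold rule of Ref. [1] answers both questions by itself. In Ref. [1] the thresholds are averaged before they enter the firing function. We do not average them. The bulk of the threshold distribution then sets the branching ratio, and an exponentially small tail, which reaches down to the input, supplies the seeds. The network generates its own weak drive.

We first define the model and state the results. We then show that the activity stays low, derive the evolution of the threshold distribution, and prove that it converges. Finally, we obtain the phase diagram, the avalanche exponents and the spiking pattern.

## The Model

There are $N$ excitatory neurons, forming a set $\mathcal E$, and at most $N$ inhibitory ones. We write $A_{ij}=1$ if $j$ projects onto $i$, and $X_i[t]=1$ if $i$ fires at time $t$. Otherwise these variables are zero. The potentials start at $V_i[0]=I$ and obey

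$$V_i[t+1]=\Big(I+\frac JK\sum_{j\in\mathcal E}A_{ij}X_j[t]-\frac1K\sum_{j\notin\mathcal E}A_{ij}W_{ij}[t]X_j[t]\Big)\big(1-X_i[t]\big).\tag{1}$$

Given the past, the neurons fire independently with probabilities $p_i[t]=\min\{1,\Gamma(V_i[t]-\theta_i[t])_+\}$. The thresholds evolve as

$$\theta_i[t+1]=\big(1-1/\tau+uX_i[t]\big)\,\theta_i[t].\tag{2}$$

The constants $I,J,\Gamma>0$ are arbitrary and fixed. The inhibitory weights $W_{ij}[t]\ge0$ may depend on the past in any way. This includes the depressing synapses of Ref. [1], with any parameters.

A spike is *spontaneous* if its neuron received no excitatory spike emitted in the previous step. Otherwise it is *evoked*, and its parent is the received excitatory spike with the lowest neuron index. An *avalanche* is the tree formed by a spontaneous excitatory spike and its excitatory descendants. This is a causal definition, as in Ref. [15]. We will also compare it with the definition by silent steps.

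## Order and control parameters

Define

$$b=\log\Big(1+\frac{u}{1-1/\tau}\Big),\qquad r=-\frac{\log(1-1/\tau)}{b},\qquad \kappa=\Gamma J,\qquad\beta=K\Gamma Ib .$$

Thus $b\approx u$ and $r\approx1/(u\tau)$. The control parameters are the coupling $\kappa$ and the rescaled adaptation step $\beta$. The *gap* $y_i=b^{-1}\log(\theta_i/I)$ satisfies exactly

$$y_i[t+1]=y_i[t]-r+X_i[t].\tag{3}$$

We call $\lceil1/r\rceil$ consecutive steps a *period*. An isolated excitatory spike makes a neuron with gap $y\ge0$ fire with probability close to $f(y)/K$. The order parameter is the corresponding branching ratio:

$$f(y)=(\kappa-\beta y_+)_+,\qquad m[t]=\frac1N\sum_{i\in\mathcal E}f(y_i[t]).$$

The function $f$ vanishes beyond $L=\kappa/\beta$.

Fix $a>0$ and put $\eta=N^{-a}$. We make four assumptions.

- **(H1) Expansion.** Each neuron has at most $2K$ inputs and $2K$ targets in each population. The matrix $P=(A_{ij}/K)_{i,j\in\mathcal E}$ satisfies $\|P-\Pi\|_2\le\eta$, where all entries of $\Pi$ equal $1/N$.
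- **(H2) Sparseness.** There is $\omega$ with $\max(1/K,K/N)\le\omega\le\eta$ such that any two distinct neurons have at most $\omega K$ common targets and are joined by at most $\omega K$ directed paths of length two.
- **(H3) Slow recovery.** $Nr\omega\le\eta$, and $\tau$ grows at most polynomially in $N$.
- **(H4) Silent start.** The variables $\log(\theta_i[0]/I)$ are independent, with a fixed density of bounded variation supported on an interval $[0,H]$.

Consider the directed Erdős–Rényi graph with connection probability $K/N$, where $K=N^\alpha$ and $0<\alpha<1$. By the Chernoff and matrix Bernstein inequalities [16], it satisfies (H1) and (H2) with probability tending to one, for $a<\min(\alpha/2,1-\alpha)$ and $\omega=(\log N)^2\max(1/K,K/N)$. The graph is quenched throughout.

## Homeostatic steady state

Let $Q$ vanish on $y<0$ and solve

$$Q(0)=1,\qquad Q'(y)=f(y)\,[Q(y)-Q(y-1)]\quad(y>0).\tag{4}$$

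Write $\nabla G(y)=G(y)-G(y-1)$, and set

$$s=1/Q(L),\qquad m=1-s,\qquad G^*=sQ,\qquad\pi=\nabla G^* .$$

The derivative $Q'$ solves a Volterra equation with nonnegative kernel and source, so $Q$ is nondecreasing. Hence $\pi$ is a probability density on $[0,L+1]$. Equation (4) also gives

$$\int f\pi=m,\qquad s\ge\max\{1-\kappa,\ e^{-\kappa^2/2\beta}\}.$$

**Theorem 1 (self-organization).** *Assume (H1)–(H4) and fix $\beta_0$. There are $B,c>0$ such that the following holds for large $N$ and $B/\log N\le\beta\le\beta_0$. With probability at least $1-e^{-N^c}$, at all times and in all periods between $(H+1)\tau$ and $e^{N^c}$:*

*(a) For every $\varphi$ with supremum norm and Lipschitz constant at most one,*
$$\Big|\frac1N\sum_{i\in\mathcal E}\varphi(y_i[t])-\int\varphi\,\pi\Big|\le N^{-c}.$$

*(b) Each period initiates $(1+O(N^{-c}))sN$ avalanches. Under a suitable coupling, all but a fraction $N^{-c}$ of them coincide with independent Galton–Watson trees with Poisson($m$) offspring.*

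*(c) If $Nr\le\eta$, all but a fraction $N^{-c}$ of these avalanches are also maximal runs of excitatory activity between silent steps.*

*(d) All but a fraction $N^{-c}$ of the spikes delivered within $\mathcal E$ arrive in a step in which their target receives no other spike.*

For $z>1$, let $\Xi(z)$ be the positive root of $\xi=z(1-e^{-\xi})$. Put $\Lambda(\kappa)=\int_1^\kappa\Xi(z)\,dz$.

**Theorem 2 (distance to criticality).** *If $\kappa>1$, then*

$$1-m\le e^{-\Lambda(\kappa)/\beta}\ \text{ for all }\beta>0,\qquad\lim_{\beta\to0}\beta\log\frac1{1-m}=\Lambda(\kappa).\tag{5}$$

*If $\kappa=1$, then $1-m\le\sqrt{\beta/2}$. If $\kappa<1$, then $m\to\kappa$ as $\beta\to0$.*

For example, $\kappa=2$ and $\beta=0.1$ give $1-m<3\times10^{-4}$.

**Corollary (critical exponents).** *In Theorem 1, let $\kappa>1$ and $\beta=B'/\log N$, with $B'$ a sufficiently large constant. Then $s=N^{-\Lambda(\kappa)/B'+o(1)}$. In each period, the observed frequencies satisfy*

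$$\begin{aligned}\widehat{\mathbb P}(\text{size}=n)&\sim(2\pi)^{-1/2}n^{-3/2}e^{-s^2n/2}&&\text{for }1\ll n=O(s^{-2}),\\ \widehat{\mathbb P}(\text{duration}>d)&\sim2/d&&\text{for }1\ll d\ll1/s.\end{aligned}\tag{6}$$

**Theorem 3 (criticality and AI firing).** *Take a sequence of networks as in Theorem 1, with $N\to\infty$ and $\beta=\beta_N$. Observe each from a deterministic time that is at least $(H+1)\tau$ and at most polynomial in $N$, and measure time in units of $1/r$. The following are equivalent:*

*(a) $m\to1$.*

*(b) For every $n$, the spike trains of $n$ uniformly chosen excitatory neurons converge in law to independent Poisson processes of rate one.*

*(c) $\kappa\ge1$ and $\beta\to0$.*

## Low activity

We choose $\gamma>0$ small, then $B$ large, then $N$ large. Set

$$\ell=N^\gamma,\qquad t_{\max}=e^{\sqrt\ell},\qquad\delta=\ell^{-2},\qquad\varepsilon=1/\lceil\eta^{-1/4}\rceil,\qquad\zeta=\ell^4\sqrt{Kr}.$$

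We write $O^*(z)$ for a quantity bounded by $C\ell^Cz$, with $C$ independent of $\gamma$. The assumptions imply that $N^{-1/2}$, $1/K$, $Kr$ and $b$ are $O(\eta)=O(\varepsilon^4)$. They also give $\zeta=O^*(\varepsilon^2)$ and $1/\omega\le K\le\eta N$. We have $L=O(\log N)$, and the choice of $B$ ensures $e^{C(L+1)}\le\ell$ for the constants $C$ that arise below.

We use one concentration bound. Let $\xi_1,\xi_2,\ldots\in[0,M]$ be an adapted sequence of at most $2Nt_{\max}$ terms. Let $Z_n$ be its *compensator*, the sum of the first $n$ conditional means. Freedman's inequality [17], applied on dyadic ranges of $Z_n$, shows that with probability at least $1-e^{-\ell/2}$,

$$\Big|\sum_{j\le n}\xi_j-Z_n\Big|\le C\big(\sqrt{M\ell Z_n}+M\ell\big)\quad\text{for all }n.\tag{7}$$

Neurons updated in the same step are revealed one at a time. We apply Eq. (7) to at most $N^Ct_{\max}^2$ sequences, and we work up to time $t_{\max}$ on the event where all these bounds hold.

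By Eq. (3), the *position* $x_i[t]=y_i[t]+rt$ increases by one after each spike and is otherwise constant. Its fractional part, the *phase*, is conserved. The density of $y_i[0]$ has supremum and total variation $O(b)$. If $F$ is its distribution function, the sum of this density over $x,x-1,x-2,\ldots$ is therefore $F(x)+O(b)$. In particular, the phases have density $1+O(b)$, and by Eq. (7) every arc of length $z$ contains $O(Nz+\ell)$ of them.

Let $e_i[t]=\sum_{j\in\mathcal E}A_{ij}X_j[t-1]$, and let $\hat e_i[t]$ be the same sum over both populations. Since $e^{by}-1\ge by$,

$$Kp_i\le(\kappa e_i-\beta y_i)_+\le\beta(y_i)_-+f(y_i)e_i+\kappa e_i(e_i-1).\tag{8}$$

Write $|X|$ and $|X_{\mathcal E}|$ for the numbers of all spikes and of excitatory spikes in a step. Call time $t$ *regular* if

1. $e_i[t]\le\ell^2$ for all $i$;
2. $y_i[t]\ge-\zeta$ for all $i$;
3. $\omega|X[t-1]|\le\eta^{1/2}$;
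4. $m[t]\le1-\delta$.

Time zero is regular, with $X[-1]=0$. At a regular time, (H2) bounds the coincidences:

$$\sum_ie_i(\hat e_i-1)\le\omega K\,|X_{\mathcal E}[t-1]|\,|X[t-1]|\le\eta^{1/2}K\,|X_{\mathcal E}[t-1]|.\tag{9}$$

Neurons with $y_i<0$, called *pending*, have their phases in an arc of length $\zeta$. There are $O(N\zeta+\ell)$ of them, so

$$\frac1K\sum_i\beta(y_i)_-=O^*(Nr+\eta).\tag{10}$$

A neuron can fire at a regular time only if $y_i<L\ell^2$. By Eq. (3), it fires at most $\ell^3$ times in any period of regular times.

Finally, *window* $k$ consists of the steps with $k\varepsilon\le rt<(k+1)\varepsilon$. Its first step is $t_k$. Within it we write $T=k\varepsilon$, $T^+=T+\varepsilon$ and $f_i=f(y_i[t_k])$. Throughout the window, $f(y_i[t])\le f_i+\beta\varepsilon$.

**Lemma 1.** *If all times up to $t$ are regular, conditions 1–3 hold at time $t+1$.*

*Proof.* By Eq. (8) and (H2), the conditional mean of $e_i[t+1]$ is at most $\kappa(\omega|X[t-1]|+2)+2\beta\zeta=O(1)$. Equation (7) gives condition 1.

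Suppose that $y_i[t+1]<-\zeta$. Gaps are nonnegative initially and after each spike. So $i$ has just spent at least $\zeta/2r-2$ steps without firing, with $y_i\le-\zeta/2$. It received inhibition in at most $2K\ell^3$ of these steps, whereas $\zeta/r\ge\ell^4K$. In the others, $p_i\ge\beta\zeta/4K$. Its compensator over this interval is thus at least $\beta\zeta^2/(16Kr)=\beta\ell^8/16$, contradicting Eq. (7). This proves condition 2.

For condition 3, in the current window put $D=\operatorname{diag}(f_i+\beta\varepsilon)$ and

$$M=P^{\mathsf T}D=\Pi D+R.$$

The mean diagonal entry $\bar D$ is at most $1-\delta/2$, and $(\Pi D)^n=\bar D^{n-1}\Pi D$. Hence $\|(\Pi D)^n\|_2\le C(1-\delta/2)^n$. Since $\|R\|_2\le2\kappa\eta$, expanding the power gives $\|M^n\|_2\le C(1-\delta/3)^n$. By (H1),

$$\|R^j\mathbf 1\|_\infty\le\min\{(6\kappa)^j,\sqrt N(2\kappa\eta)^j\}\le C2^{-j}.$$

In the identity

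$$M^n\mathbf 1=R^n\mathbf 1+\sum_{j<n}R^j\,\Pi DM^{n-1-j}\mathbf 1,$$

each vector $\Pi DM^{n-1-j}\mathbf 1$ is constant, with entries at most $C(1-\delta/3)^{n-1-j}$. Therefore $\|M^n\mathbf 1\|_\infty\le C(1-\delta/3)^n$. The vector $v=\sum_{n\ge0}(1-\delta/4)^{-n}M^n\mathbf 1$ then satisfies

$$1\le v_i\le C/\delta,\qquad Mv\le(1-\delta/4)v.$$

Let $U[t]=\sum_{i\in\mathcal E}v_iX_i[t]$. By Eqs. (8)–(10), its conditional mean is at most $(1-\delta/4+O^*(\eta^{1/2}))U[t-1]+O^*(Nr+1)$. Equation (7) yields

$$U[t]\le(1-\delta/8)\,U[t-1]+O^*(Nr+1).$$

A window has more than $1/\eta$ steps. So $U=O^*(Nr+1)$ at the end of each window, whatever its initial value. Passing to the next vector $v$ costs a factor at most $C/\delta$. Hence $|X_{\mathcal E}[t]|=O^*(Nr+1)$.

The number of inhibitory spikes has conditional mean at most $2\kappa|X_{\mathcal E}[t-1]|+O^*(Nr+\eta)$, and obeys the same bound. By (H3), $\omega|X[t]|=O^*(\eta)\le\eta^{1/2}$. ∎

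## Mean-field calculations

In this section, all times through the end of window $k$ are assumed regular, and sums over neurons run over $\mathcal E$. Let $N\sigma$ be the number of excitatory spikes in the window. Put $z_i=\sum_te_i[t]/K$, summed over the window, and let $q_i[t]=p_i[t]\mathbf 1\{e_i[t]\ge1\}$ be the probability of an evoked spike.

Call a pair $(i,t)$ *exceptional* if $\hat e_i[t]\ge2$, if $i$ is pending at $t$, or if $i$ fired at one of the times $t_k-1,\ldots,t-1$.

**Lemma 2.** *We have $\sigma=O^*(\varepsilon)$ and*

$$\sum_i|z_i-\sigma|=O^*(\eta N),\qquad\sum_{t,i}\Big|q_i[t]-\frac{f_ie_i[t]}K\Big|=O^*(\varepsilon^2N).\tag{11}$$

*Only $O^*(\varepsilon^2N)$ evoked spikes occur at exceptional pairs.*

*Proof.* We have $z=Pn$, where $n_j\le\ell^3$ counts the spikes of $j$ in the window shifted back by one step. By condition 3, $\sum_jn_j=N\sigma+O(\eta N)$. The first bound in Eq. (11) follows from (H1) and Cauchy–Schwarz.

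A neuron fires at most once in the window while pending, and only if its phase lies in an arc of length $\varepsilon+\zeta$. This accounts for $O(\varepsilon N)$ spikes. By Eqs. (8) and (9), the other spikes have compensator at most

$$\sum_i(f_i+\beta\varepsilon)z_i+\kappa\eta^{1/2}\sum_jn_j\le(1-\delta/2)N\sigma+O^*(\eta N).$$

Equation (7) now gives $\delta\sigma/2=O^*(\varepsilon)$.

Thus only $O^*(\varepsilon N)$ neurons are pending or fire during the window or in the step before it. Their $z_i$ sum to $O^*(\varepsilon^2N)$. Together with Eq. (9), this shows that $e_i[t]/K$ sums to $O^*(\varepsilon^2N)$ over exceptional pairs. Always $q_i\le2\kappa e_i/K$, and at the other pairs $q_i=(f_i+O^*(\varepsilon))e_i/K$. The remaining claims follow, the last by Eq. (7). ∎

Divide the position axis into bins $[j\varepsilon,(j+1)\varepsilon)$. The *class* of $x$ consists of the excitatory neurons whose position lies in an integer translate of the bin of $x$. Classes are conserved, and each has $\varepsilon N(1+O^*(\varepsilon^2))$ members.

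Let $G_k(x)$ be the fraction of the class of $x$ that lies in or to the left of the bin of $x$ at time $t_k$. Then $\nabla G_k$ is a probability density, and $G_0=F+O^*(\varepsilon^2)$ uniformly. A spike lowers $G$ only on the bin from which it is fired, and lowers its integral by $(1+O^*(\varepsilon^2))/N$.

Put $\psi(y)=f(y)-f(y+1)$. This function is nonnegative, is supported on $[-1,L]$, has integral $\kappa$, and equals $\min(\beta,f)$ on $y\ge0$. Define

$$m_k=\int f(x-T)\nabla G_k(x)\,dx=\int\psi(x-T)G_k(x)\,dx=m[t_k]+O^*(\varepsilon).$$

For real $h$, define the positive linear operator

$$\mathcal U_hG(x)=\mathbf 1\{x\ge h\}\big[G(x)-\sigma f(x-h)\nabla G(x)\big].$$

**Lemma 3.** *We have*

$$\|G_{k+1}-\mathcal U_{T^+}G_k\|_1=O^*(\varepsilon^2),\tag{12}$$

$$\sigma(1-m_k)=\varepsilon G_k(T)+O^*(\varepsilon^2),\tag{13}$$

$$G_{k+1}(x)\ge(1-\kappa\sigma)G_k(x)-O^*(\varepsilon^3)\quad\text{for }x\ge T^+.\tag{14}$$

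*Proof.* On $x<T^+$, the function $G_{k+1}$ counts only pending neurons, so its integral there is $O^*(\varepsilon^2)$. The same holds for $G_k$ on $x<T$.

Spikes fired from $x\ge T^+$ are evoked. Apart from exceptional ones, each is fired from the position its neuron had at $t_k$. Only $O^*(1/\varepsilon)$ bins contain neurons that can fire. Apply Eq. (7) to the evoked spikes of the neurons initially in each such bin. By Cauchy–Schwarz, the deviations sum to $O^*(\sqrt N+1/\varepsilon)$. By Eq. (11), the compensators equal $\sigma\sum_{i\in\text{bin}}f_i$, with total error $O^*(\varepsilon^2N)$. Since $f_i=f(x-T^+)+O(\varepsilon)$ on the bin, Eq. (12) follows.

Integrating Eq. (12), and using $\int(G_k-G_{k+1})=\sigma(1+O^*(\varepsilon^2))$, gives Eq. (13).

For Eq. (14), let $\mathcal B$ be the set counted by $G_k(x)$. A neuron leaves it only by firing with a positive gap. By Eqs. (8) and (11), such spikes have compensator at most $\kappa\sum_{i\in\mathcal B}z_i\le\kappa\sigma|\mathcal B|+O^*(\eta N)$. Apply Eq. (7) and divide by the class size. ∎

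## Homeostatic dynamics

We now close the induction. The key is that some neurons always escape excitation long enough to reach zero gap. Their spontaneous spikes raise the thresholds before the network can become supercritical.

**Lemma 4.** *All times up to $t_{\max}$ are regular. At time $t_k$:*

*(a) Every excitatory neuron has $x_i\le\max(x_i[0],T+\ell^3)$, and all but $O^*(\varepsilon^2N)$ have $x_i\le\max(x_i[0],rt_k+L+1)$.*

*(b) For $x\ge T$, we have $G_k(x)\ge e^{-C(L+1)}G_0(x)-O^*(\varepsilon)$.*

*Proof.* Assume inductively that the windows before $k$ are regular and that $m_k\le1-3\delta/2$. This holds for $k=0$, since $m_0=o(1)$.

A spike with $y_i\ge L$ needs $e_i\ge2$. By Eqs. (7)–(9), there are $O^*(\varepsilon^3N)$ such spikes per window. All spikes have $y_i<L\ell^2$, which gives the first claim in (a). A neuron violating the second claim must have fired with $y_i\ge L$ during the last $\ell^3$ periods. This proves (a).

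For (b), put $T_1=\max(0,T-\lceil L\rceil-2)=k_1\varepsilon$. By (a), $G_{k_1}(x)\ge G_0(x)-O^*(\varepsilon)$ for $x\ge T$. Between $T_1$ and $T$, the spikes of one neuron with $y_i<L$ are fired from positions in $[T_1-\zeta,T+L)$, spaced by integers. So the values of $\sigma$ in these windows sum to at most $2L+6$. Iterating Eq. (14) proves (b).

In window $k$ we have $m[t]\le m[t_k]+\beta\varepsilon\le1-\delta$. Lemma 1 therefore makes this window regular. Multiplying Eq. (12) by $\psi(x-T^+)$ and integrating gives

$$m_{k+1}\le m_k+2\beta\varepsilon-\sigma\int_{T^+}^\infty(\psi f)(x-T^+)\,\nabla G_k(x)\,dx.\tag{15}$$

If $m_k\le1-2\delta$, this continues the induction.

Otherwise, since $G_k\le G_0$,

$$\tfrac12\le m_k\le\int\psi(x-T)G_0(x)\,dx\le\kappa F(T)+o(1).$$

Part (b) then gives $G_k(T)\ge1/\ell$, and Eq. (13) gives $\sigma\ge\varepsilon\ell/4$. On $y\ge0$ we have $\psi\ge f/(1+L)$. By Cauchy–Schwarz, the integral in Eq. (15) is at least $(m_k-O(\varepsilon))^2/(1+L)\ge1/(2+2L)$. Hence $m_{k+1}\le m_k$. ∎

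To prove convergence, we compare $G_k$ with a translate of $G^*$ that has fired the same total number of spikes. The argument adapts the principle that order-preserving, mass-conserving maps contract $L^1$ [18].

Choose $S_k$ so that $w_k=G_k-G^*(\cdot-S_k)$ has integral zero, and put

$$\Delta_k=\int(w_k)_+=\int(w_k)_-.$$

Then $S_{k+1}-S_k=\sigma(1+O^*(\varepsilon^2))$. Let $\chi=\varepsilon^{1/3}$.

**Lemma 5.** *For $T\ge(H+\frac12)/b$,*

$$|S_k-T|+\|G_k-G^*(\cdot-T)\|_1=O^*(\chi).$$

*Proof.* Consider $T\ge H/b$, so that $G_0=1$ on $[T,\infty)$. Lemma 4(b) and Eq. (13) give

$$G_k\ge1/\ell\ \text{ on }[T,\infty),\qquad\sigma\ge\varepsilon/2\ell.\tag{16}$$

Lemma 4(a) gives $\Delta_k=O^*(1)$ and

$$\int_{T^++L}^\infty(1-G_k)=O^*(\varepsilon^2).\tag{17}$$

Indeed, a neuron at $x_i$ contributes to $1-G_k(x)$ only when $x<x_i-1+\varepsilon$.

Write $G^\circ=G^*(\cdot-S_k)$. Since $f\pi$ has bounded variation, Eq. (4) implies

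$$\|G^*(\cdot-S_{k+1})-\mathcal U_{S_{k+1}}G^\circ\|_1=O^*(\varepsilon^2).$$

Also, $\mathcal U_hG^\circ$ is nonincreasing in $h$, because $f$ is nonincreasing and $\nabla G^\circ\ge0$. There are two cases.

- If $T^+\ge S_{k+1}$, put $w=(w_k)_+$. Then $\mathcal U_{T^+}G_k-\mathcal U_{S_{k+1}}G^\circ\le\mathcal U_{T^+}w$.
- If $T^+<S_{k+1}$, put $w=(w_k)_-$. Then $\mathcal U_{S_{k+1}}G^\circ-\mathcal U_{T^+}G_k\le\mathcal U_{T^+}w$.

In either case, Eq. (12) gives $\Delta_{k+1}\le\int\mathcal U_{T^+}w+O^*(\varepsilon^2)$. In $\int\mathcal U_{T^+}w$, the coefficient of $w(x)$ is $1-\sigma\psi(x-T^+)$ for $x\ge T^+$, and at most $\kappa\sigma$ otherwise. Therefore

$$\int\mathcal U_{T^+}w\le\Delta_k-\sigma\beta\int w(x)\min\{1,(T^++L-x)_+\}\,dx.$$

The mass of $w$ beyond $T^++L$ is $O^*(\varepsilon^2)$. In the first case this holds because $G^\circ=1$ there, and in the second by Eq. (17). Since $0\le w\le1$, the last integral is at least $\frac12\min(\Delta_k,1)^2-O^*(\varepsilon^2)$. With Eq. (16), we obtain

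$$\Delta_{k+1}\le\Delta_k-\varepsilon\ell^{-2}\min(\Delta_k,1)^2+O^*(\varepsilon^2).$$

While $\Delta_k\ge\chi$, it decreases by at least $\varepsilon^{5/3}/2\ell^2$ per window. After $O^*(\varepsilon^{-2/3})$ periods, which is fewer than $1/2b$, it stays below $2\chi$.

If $S_k<T$, integrating over $[S_k,T)$ gives $\Delta_k\ge s(T-S_k)-O^*(\varepsilon^2)$, where $s\ge e^{-\kappa L/2}\ge1/\ell$. If $S_k>T$, Eq. (16) gives $\Delta_k\ge(S_k-T)/\ell$. Thus $|S_k-T|=O^*(\chi)$, and the lemma follows. ∎

*Proof of Theorem 1(a).* Since $rb\tau\ge1$, Lemma 5 applies after time $(H+1)\tau$. It gives $\|\nabla G_k-\pi(\cdot-T)\|_1=O^*(\chi)$. Within a window, all but $O^*(\varepsilon N)$ gaps change by at most $\varepsilon$. So (a) holds with error $O^*(\chi)$. We take $c=\gamma/3$, with $\gamma$ small enough that every $O^*(\chi)$ error is below $N^{-c}$. ∎

We record two consequences. Writing $\sigma_k$ for the value of $\sigma$ in window $k$,

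$$m[t]=m+O^*(\chi),\qquad\sum_{k_1\le k<k_2}\sigma_k=(k_2-k_1)\varepsilon+O^*(\chi),\tag{18}$$

where the second formula is used over a bounded number of periods.

## Phase diagram

*Proof of Theorem 2.* By Eq. (4), $dG^*=s\delta_0+f\pi\,dy$, where $\delta_0$ is the unit mass at zero. The density $\pi$ is the convolution of $dG^*$ with the uniform law on $[0,1]$. Comparing means gives

$$\int y\,(1-f)\,\pi=\tfrac12.\tag{19}$$

If $\kappa<1$, then $\int y\pi\le1/(2-2\kappa)$, so $0\le\kappa-m\le\beta/(2-2\kappa)$.

If $\kappa\ge1$, put $y_0=(\kappa-1)/\beta$, so that $f(y_0)=1$. Since $(1-f)^2\le\beta(y-y_0)(1-f)$, Eq. (19) gives

$$\int(1-f)^2\pi\le\beta\big(\tfrac12-y_0s\big)\le\beta/2.\tag{20}$$

In particular, $s\le\sqrt{\beta/2}$.

Now let $\kappa>1$ and $\xi=Q'/Q$. Then $\log(1/s)=\int_0^L\xi$. We have $\xi=f$ on $[0,1)$, while

$$\xi(y)=f(y)\Big(1-e^{-\int_{y-1}^y\xi}\Big)\qquad(y\ge1).\tag{21}$$

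Fix $z\in(1,\kappa]$ and $0<x<\Xi(z)$. On the interval where $f\ge z$, the function $\xi$ starts above $x$. At a first point with $\xi\le x$, Eq. (21) would give $\xi\ge z(1-e^{-x})>x$, which is impossible. Hence $\xi(y)\ge\Xi(f(y))$ wherever $f(y)>1$. Integrating gives $\beta\log(1/s)\ge\Lambda(\kappa)$.

Conversely, put $\Psi_z(x)=z(1-e^{-x})$. Starting from $\xi\le\kappa$ and iterating Eq. (21) $n$ times gives $\xi(y)\le\Psi^{\circ n}_{f(y-n)}(\kappa)$ for $y\ge n$. Thus

$$\beta\log(1/s)\le\beta n\kappa+\int_0^\kappa\Psi_z^{\circ n}(\kappa)\,dz.$$

Let $\beta\to0$ and then $n\to\infty$. The iterates decrease to $\Xi(z)$ for $z>1$ and to zero for $z\le1$. This proves Eq. (5). ∎

## Critical exponents

*Proof of Theorem 1(b).* By Eqs. (7) and (11), window $k$ contains $N\sigma_km[t_k]+O^*(\varepsilon^2N)$ evoked excitatory spikes. Equation (18) then shows that a period contains $N(s+O^*(\chi))$ spontaneous ones. Since $s\ge1/\ell$, the relative error is also $O^*(\chi)$.

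Given the past, the potential children of different spikes at time $t-1$ form disjoint sets. Their offspring numbers are therefore independent sums of Bernoulli variables. Let $\lambda_j[t]$ be the mean for a spike of neuron $j$. Summing over the spikes of a shifted window, Eqs. (9) and (11) give

$$\sum\big|\lambda_j[t]-(P^{\mathsf T}f)_j\big|=O^*(\varepsilon^2N),$$

where $f$ denotes the vector $(f_i)$. By (H1),

$$\sum_jn_j\big|(P^{\mathsf T}f)_j-m[t_k]\big|\le\eta\|n\|_2\|f\|_2=O^*(\eta N).$$

Hence $|\lambda_j[t]-m|$ sums to $O^*(\chi N)$ over a period.

Le Cam's inequality [19] bounds the total variation distance between an offspring law and Poisson($m$) by $\sum q_i^2+|\lambda_j[t]-m|$. The sum runs over the potential children and is $O^*(\eta)$. At each step, couple the offspring numbers optimally and independently to Poisson($m$) variables. By Eq. (7), a period contains $O^*(\chi N)$ mismatches.

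Assign these Poisson variables to the corresponding vertices of the avalanche trees, numbered in order of appearance. Below a mismatch, and at unexplored vertices, use fresh independent variables. Each vertex is selected before its variable is revealed, so the resulting trees are independent Galton–Watson trees.

An avalanche agrees with its tree if it has no mismatch and finishes within its period. By condition 3, only $O(\eta N)$ are unfinished. The exceptions thus form a fraction $O^*(\chi)$. ∎

*Proof of Theorem 1(c).* A period contains $O^*(N)$ steps with excitatory activity. By Eq. (10), the spontaneous intensity per step is $O^*(\eta)$. Reveal the neurons one at a time. Equation (7) shows that only $O^*(\eta N)$ roots follow an active step or another root of the same step. A run containing $j+1$ avalanches contains $j$ such roots. So only $O^*(\eta N)$ avalanches share their run with another. ∎

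*Proof of the Corollary.* The formula for $s$ is Eq. (5). Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the independent trees, with a union bound over blocks of consecutive indices. The empirical size and duration distributions then agree with those of the trees within $O(N^{-c})$. Choose $B'$ so large that $s^{-3}=o(N^c)$.

The size of a tree has the Borel law $e^{-mn}(mn)^{n-1}/n!$. Stirling's formula and $m-1-\log m=s^2/2+O(s^3)$ give the first line of Eq. (6).

The survival probability satisfies $u_{d+1}=1-e^{-mu_d}$ with $u_0=1$. By concavity, it lies between $m^d$ times its value at $m=1$ and that value itself. The latter is asymptotic to $2/d$ [20]. This gives the second line. ∎

## Spiking pattern and synaptic currents

*Proof of Theorem 1(d).* By Eqs. (11) and (18), a period contains $(1+o(1))KN$ deliveries within $\mathcal E$. By Eq. (9), only $O(\eta^{1/2}KN)$ of them coincide with another input. ∎

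*Proof of Theorem 3.* The equivalence of (a) and (c) follows from Theorem 2 and the bound $s\ge\max\{1-\kappa,e^{-\kappa^2/2\beta}\}$.

Assume (c), and consider a stretch of $\vartheta/r$ steps, with $\vartheta$ fixed. By Eq. (7) and Theorem 1(b), the spontaneous compensator averaged over neurons is $O(s)+o(1)$, which tends to zero. For the evoked compensator, Eq. (11) gives

$$\frac1N\sum_{i\in\mathcal E}\Big|\sum_tq_i[t]-\sum_k\sigma_k\Big|\le\sum_k\frac{\sigma_k}N\sum_{i\in\mathcal E}\big|f(y_i[t_k])-1\big|+O^*(\varepsilon).$$

This tends to zero by Theorem 1(a) and Eqs. (18) and (20). Hence the full compensator of a random neuron tends to $\vartheta$ in probability. Moreover, $p_i[t]=O^*(\eta)$.

The chosen neurons $i_1,\ldots,i_n$ are distinct with probability tending to one. Let $\varphi_1,\ldots,\varphi_n$ be nonnegative step functions of compact support, with time counted from the start of the observation. The product

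$$\prod_t\prod_{j=1}^n\frac{e^{-\varphi_j(rt)X_{i_j}[t]}}{1-p_{i_j}[t]\,(1-e^{-\varphi_j(rt)})}$$

is a martingale of mean one. Stop it before the total compensator exceeds a large constant or one of the probabilities exceeds $1/2$. It is then bounded, and stopping occurs with vanishing probability. Its denominator converges in probability to $\exp[-\sum_j\int(1-e^{-\varphi_j})]$. So the joint Laplace functional converges to that of independent Poisson processes, proving (b).

If (c) fails, then along a subsequence either $\kappa<1$ or $\beta$ is bounded below. The mean of $\pi$ is then bounded, by Eq. (19) or by $L+1$. By Theorem 1(a), the gap of a random neuron is tight. By Eq. (3), its spike count over $j$ periods is $j$ plus a difference of two gaps, up to $o(1)$. The fluctuations of this count are thus tight uniformly in $j$, whereas Poisson fluctuations grow as $\sqrt j$. So (b) fails. ∎

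## Discussion

Equation (3) describes the workload of a queue, in the sense of Takács [21]. Each spike adds one unit of work, the work drains at a constant speed, and arrivals become rarer as the workload grows. A spontaneous spike corresponds to the queue emptying. For $\kappa>1$ the queue is overloaded near zero, so emptying is a large deviation. This is the origin of the exponential in Eq. (5). The identity $m=1-s$ is the one found in Refs. [8,9]. Here $s$ is determined by the dynamics, and the convergence is proved for a quenched network.

Individual thresholds are needed for this mechanism. With a shared threshold, a spontaneous spike can occur only when all neurons have $\theta<I$. An isolated spike then typically has mean offspring at least $\kappa-o(1)$, so for $\kappa>1$ avalanches start supercritical.

In the notation of Ref. [1], our $\kappa$ corresponds to $p\Gamma J$. The condition $\kappa>1$ is exactly the condition for their critical inhibition ratio $g_c$ to be positive. The attractor found here is different from their critical balanced point, however. It does not depend on the inhibitory weights, and by Theorem 1(d) excitatory and inhibitory inputs almost never meet. By Eq. (20), a typical threshold sits at $I+(J-1/\Gamma+o(1))/K$ as $\beta\to0$, so the thresholds set the effective coupling. This is consistent with the observation that inhibition cannot suppress very sparse activity [22,23].

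The results have definite limits. The step $u$ is of order $\beta/K$, and recovery must be slow. These are separations of scales of the kind usual in self-organized criticality [7], and no parameter has to approach a nonzero critical value. Exact criticality requires the limit $\beta\to0$. We have not treated $\beta\ll1/\log N$, initial thresholds below the input, times beyond $e^{N^c}$, leaky neurons, or synapses of order $1/\sqrt K$.

## Concluding remarks

Under (H1)–(H4), one rule acting on each neuron's own spikes produces both the near-critical coupling and the weak drive that avalanches require. For every constant input and every $\kappa>1$, the distance to criticality is exponentially small in the inverse adaptation step. The link between avalanches and AI firing proposed in Ref. [1] becomes an equivalence in these sparse networks: the branching ratio tends to one exactly when the spike trains become independent Poisson processes.
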